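# Equations over Timed Finite State Machines: Decidability and Clock Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical problem in the design of sequential systems is to find a component that, combined with known components, meets a specification. We study it for timed finite state machines (TFSMs) with guards and timeouts, under parallel composition with instantaneous communication. The known components are complete deterministic TFSMs and the specification is an observable, possibly nondeterministic, TFSM, all with integer constants written in unary. The unknown is a complete deterministic TFSM with rational constants. No bound is given on its states, its timeouts or the granularity of its clock. With one known component, we prove that solvability is EXPTIME-complete, and that a doubly exponential granularity is always sufficient and sometimes necessary. With two known components, solvability is undecidable.

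## 1 Introduction

Equations over finite state machines (FSMs) give a common form to problems of logic synthesis, protocol conversion and control. A context $C$ and a specification $S$ are given, and one looks for a machine $X$ such that the composition $C\diamond X$ conforms to $S$. For untimed machines the problem is solved by operations on regular languages [21, 22].

Bresolin, El-Fakih, Villa and Yevtushenko [6, 7] studied timed FSMs with guards and timeouts, whose single clock is reset by every transition. They reduced equivalence and intersection to the untimed case, and in [6] they proposed equations over these machines as future work. Kondratyeva, Yevtushenko and Cavalli [14] treated equations over machines with integer timeouts by passing to untimed automata.

These reductions depend on a time unit fixed in advance. The unknown component, however, may need a finer unit than the known ones. It can receive many inputs while the clock of the context keeps running. It then has to estimate that clock by adding up delays, each measured with an error.

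Granularity is a known obstacle in timed synthesis. For timed automata specifications, synthesis is decidable when the clocks and constants of the controller are fixed, and undecidable in general [5, 12]. The existence of a suitable sampling rate or observation precision is undecidable [9, 10]. So is synthesis from metric interval temporal logic when only the number of clocks is fixed [8]. Clemente, Lasota and Piórkowski [11] removed the bound on the largest constant, keeping integer constants and a fixed number of clocks. Without a bound on the clocks of the controller, synthesis is undecidable even for one-clock winning conditions [16].

In this paper we decide TFSM equations with one known component, with no bound on the granularity or the size of the unknown. For unary constants the problem is EXPTIME-complete, and the granularity needed is doubly exponential in the worst case. The procedure applies more generally to safety conditions given by nondeterministic timed automata with silent transitions, provided that each visible transition resets all clocks but at most one. This restriction cannot be dropped, since equations with two known components are undecidable. Compared with [11], our controllers and winning conditions are more restricted, but the time unit is no longer fixed.

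The results rest on an abstraction of timed words that does not depend on the granularity. We describe delays by *reports*, which are words over one fixed alphabet. A sufficiently precise TFSM can produce reports in which certain symbols are rare. Conversely, from such reports one can safely imitate a TFSM of any given precision. Precision thus becomes a boundedness condition in a finite game. We remove that condition by finite-memory determinacy, an idea used in [4, 11, 15]. A different reduction from granularity to boundedness, for the untimed language of a sampled automaton, appears in [1].

## 2 Timed FSM Equations

As in [7], the timestamps of a timed word are nondecreasing. The *delay* of a symbol is the time since the previous symbol, or since time $0$. The *$m$-regions* are the points $k/m$ and the intervals $(k/m,(k+1)/m)$, for $k\in\mathbb N$.

### 2.1 Machines and composition

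**Definition 1 (TFSM [6]).** A TFSM has finite disjoint sets of states, inputs and outputs, an initial state, and finitely many transitions $(q,u,g,v,q')$, where the guard $g$ is an interval. Every state has a timeout, positive or infinite, and a timeout successor.

The machine has one clock. If input $u$ arrives in state $q$ with the clock in $g$, the machine can output $v$ at once, move to $q'$ and reset the clock. When the clock reaches the timeout, the machine moves to the timeout successor and resets the clock. A *trace* is the timed word of input/output pairs of a run.

A TFSM is *complete and deterministic* if exactly one transition applies to every state, admissible clock value and input. It is *observable* if at most one applies once the output is also given. We allow rational constants. A TFSM has *granularity $m$* if its finite constants are multiples of $1/m$, so the machines of [6] have granularity $1$.

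The abstraction of [6, 7] rests on two immediate facts.

- **(F1)** The outputs of a complete deterministic TFSM of granularity $m$ depend only on the inputs and on the $m$-regions of their delays.
- **(F2)** Consider a complete deterministic FSM that reads each timed input as one *tick* for each full time unit of its delay, followed by the input paired with the $m$-region of the fractional part. It defines a TFSM of granularity $m$ with the same states: ticks become timeouts of length $1$, and regions become guards.

We use parallel composition with one message in transit [22]. The components have disjoint input alphabets. A symbol that is an output of one component and an input of another is *internal*, and all other symbols are *external*. An external input starts a *dialogue*. Its owner takes a transition, and each internal output is consumed at the same instant, until an external output is produced. Components that take no part in the dialogue keep their clocks running.

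**Definition 2.** An *equation* $C_1\diamond\dots\diamond C_k\diamond X\le S$ is given by complete deterministic TFSMs $C_1,\dots,C_k$, an observable TFSM $S$, and the alphabets of $X$. The given machines have integer constants, written in unary. A *solution* is a complete deterministic TFSM $X$ such that, on every finite timed word of external inputs, all dialogues terminate and the external trace is a trace of $S$.

When $S$ is complete and deterministic, this says that the composition is equivalent to $S$.

### 2.2 Fault automata

**Definition 3.** A *fault automaton* is a nondeterministic timed automaton [2] with integer constants and with distinguished *error* and *busy* locations. Each transition is either silent or *visible*, that is, labelled by an input/output pair of $X$. A *fault* is one of the following:

- a finite run ending in an error location;
- an infinite run that, from some point on, stays in busy locations and takes only visible transitions with no time passing.

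A complete deterministic TFSM *avoids* the automaton if none of its finite or infinite traces labels a fault. The automaton *has one hidden clock* if every visible transition resets all clocks but at most one.

Every one-clock automaton has one hidden clock.

**Lemma 1.** From an equation $C\diamond X\le S$ one can build in polynomial time a two-clock fault automaton with one hidden clock that is avoided exactly by the solutions.

*Proof.* The automaton simulates $S$ with a clock $x$ and $C$ with a clock $y$. Timeouts are silent transitions. A dialogue can begin only if both clocks are below the current timeouts.

A dialogue without $X$ is one silent transition. Any other dialogue is a sequence of visible transitions, one for each transition of $X$, which also carry out the transitions of $C$. The first of them guesses the external input and stores it with the state of $S$ and the $1$-region of $x$, capped at the largest constant. The later ones require $x=0$. All of them reset $x$. The locations inside a dialogue are busy.

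When the external output appears, the automaton takes the unique matching transition of $S$, or enters an error location if there is none. Thus a trace of $X$ labels a fault exactly when the composition can violate $S$ or enter an endless dialogue. ∎

## 3 Equations with One Known Machine

Fix a fault automaton $\mathcal F$ with one hidden clock. We first identify the information about delays that matters to $\mathcal F$. We then translate this information into reports and back. Finally, we solve a finite game played on reports.

### 3.1 Cell sequences

For the moment we ignore integer parts and omit integer delays. Let $d_1,\dots,d_\ell\in(0,1)$ and $t_j=d_1+\dots+d_j$. An *$m$-cell* is a number $e\in\{0,\dots,m-1\}$, standing for the interval $(e/m,(e+1)/m)$.

**Definition 4.** The sequence $d$ *fits* the $m$-cells $e_1,\dots,e_\ell$ if, for all $0\le i<j\le\ell$,
$$
\Big\lfloor \frac1m\sum_{i<l\le j} e_l\Big\rfloor \;<\; t_j-t_i\;<\;\Big\lceil \frac1m\sum_{i<l\le j}(e_l+1)\Big\rceil . \tag{1}
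$$

The delays need not lie in their cells, or even near them.

**Lemma 2.** There is an FSM with $M$ states that reads the $M$-regions of $d_1,d_2,\dots$ and outputs $M$-cells $f_1,f_2,\dots$ that $d$ fits.

*Proof.* On an open region, output its cell. For delays of the form $k/M$, keep the sum $r$ of their numerators modulo $M$. Output $k$ if the update increases $r$, and $k-1$ if it decreases $r$.

Then $f_l\le Md_l\le f_l+1$, so (1) holds with weak inequalities. Equality on either side would require every delay in $(i,j]$ to be a multiple of $1/M$ and to move $r$ in the same direction. Their sum would then not be an integer, so equality is impossible. ∎

The next lemma is the only place where the hypothesis on $\mathcal F$ is used.

**Lemma 3.** Consider a fault of $\mathcal F$, and suppose that the nonzero fractional parts of the delays in its visible word fit the $m$-cells $e_1,\dots,e_\ell$. Then the same transitions form a fault in which these fractional parts lie in their cells, while the integer parts and the integer delays are unchanged.

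*Proof.* Take one variable for the starting time and one for the time of each transition. In an infinite fault, use a single variable for the final part in which no time passes. Let $T_0$ be the starting time and $T_k$ the time of the $k$-th visible transition.

The guards and the order of the transitions give difference constraints with integer constants, which the original timing satisfies. For each $k$, add two *region constraints* that confine $T_k-T_{k-1}$ to the desired $m$-region.

Suppose that the system has no solution. Then its constraint graph has a *bad* cycle: one of negative weight, or of weight zero with a strict edge. Choose a bad cycle with the fewest edges and, subject to this, the most region edges. It is simple and contains a region edge.

We claim that if $T_{k-1}$ and $T_k$ are both on the cycle, then it joins them by a region edge. The two arcs between them give incompatible bounds on $T_k-T_{k-1}$, both multiples of $1/m$. An $m$-region satisfies such a bound everywhere or nowhere, so the desired region violates one of them everywhere. That arc and a region edge form a bad cycle. By our choice, the other arc is a single region edge, which proves the claim.

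Let $i+1$ and $j$ be the least and greatest indices of region edges on the cycle, and let $i<k<j$. The edges generated up to the $k$-th visible transition and those generated later share at most two vertices. These are $T_k$ and the last reset of the clock that survives this transition. The cycle uses edges of both kinds, so it passes through both vertices.

Hence $T_i,\dots,T_j$ all lie on the cycle, and the region edges form a directed path between $T_i$ and $T_j$. The remaining edges give an integer bound $c$ on $T_j-T_i$ that the original timing satisfies.

Suppose that it is an upper bound, the other case being symmetric. Since the cycle is bad, the lower endpoints of the regions $i+1,\dots,j$ sum to at least $c$. If all these delays are integers, the original timing satisfies the whole cycle, which is impossible. Otherwise (1) gives $T_j-T_i>c$ in the original timing, again a contradiction. ∎

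### 3.2 Reports

Picture time modulo $1$ as a circle, with two *fences* placed in gaps between recent events. On the real line they become fences indexed by $h\in\mathbb Z$, with fence $h+2$ one time unit after fence $h$. A report says how many fences each delay passes.

New events narrow the gaps, so a report may also forget old events or replace a fence. One of the two fences is the *target*. It can be replaced only after many steps have moved towards it. Below, $\equiv$ denotes congruence modulo $2$.

A *report* is a word whose $j$-th letter consists of a *move* $\pi_j\in\{0,1,2\}$ and a set of flags among *push*, *swap*, *renew*, *hop*, *lo* and *up*. The flag *renew* requires *push* and *swap*. The flag *hop* requires *renew*. The flags *lo* and *up* exclude *push*. Let $\Gamma$ be this alphabet. Three of the flags have counters, initially zero.

| Flag | Its counter counts steps with | It restarts from zero after a step with |
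|---|---|---|
| *lo* | $\pi_j\ge1$ | *push*, *swap* or *lo* |
| *up* | $\pi_j\le1$ | *push*, *swap* or *up* |
| *renew* | *push* | *swap* |

**Definition 5.** A report is *$N$-slow* if, whenever one of these flags is raised, its counter is at least $N$, the current step included.

Step $j$ *leans right* if $\pi_j=0$, or if for some $p$ we have $\pi_{p+1}\cdots\pi_j\in10^*1$ and $\sum_{p<l\le j}d_l>1$. It *leans left* if $\pi_j=2$, or if for some $p$ we have $\pi_{p+1}\cdots\pi_j\in12^*1$ and $\sum_{p<l\le j}(1-d_l)>1$.

A *monitor* checks a report against $d$. It keeps a position $z\in\mathbb Z$, a target parity $\tau$, and functions $A,B:\mathbb Z\to\mathbb R$. Intuitively, the current time is between fences $z$ and $z+1$, and fence $h$ is between $A(h)$ and $B(h)$. Write $z_j$ for the position at the end of step $j$, and put
$$a_j(h)=t_j+\Big\lfloor\frac{h-z_j-1}{2}\Big\rfloor,\qquad b_j(h)=a_j(h)+1 .$$
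Initially $z=\tau=0$, $A=a_0$ and $B=b_0$. Step $j$ consists of the following operations.

1. Add $\pi_j$ to $z$. Check that $A(z)<t_j<B(z+1)$.
2. On *push*, check that the step leans towards the target: right if $z+1\equiv\tau$, and left if $z\equiv\tau$.
3. On *renew*, set $A(h):=A(h-1)$ and $B(h):=B(h+1)$ for all $h\equiv\tau$. On *hop*, then increase $z$ by one if $z+1\equiv\tau$, and decrease it by one otherwise.
4. Set $A:=\max(A,a_j)$ and $B:=\min(B,b_j)$.
5. On *lo*, set $A:=\max_{r\le i\le j}a_i$, where $r<j$ is the last step that restarted the *lo* counter, or $0$. On *up*, set $B:=\min_{r\le i\le j}b_i$, with $r$ defined from the *up* counter.
6. On *swap*, change $\tau$.

**Definition 6.** A report is *true of $d$* if all checks succeed.

The functions $A$ and $B$ are always nondecreasing, and they grow by $1$ when $h$ grows by $2$. For a true report, the inequalities $A(z)\le t_j\le B(z+1)$ survive operations 3–5. Hence, after operations 4 and 5,
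$$a_j\le A\le a_j+1,\qquad a_j\le B\le a_j+1. \tag{2}$$

The definitions have a *mirror symmetry*. It replaces $d_j$, $\pi_j$, $z_j$ and $\tau$ by $1-d_j$, $2-\pi_j$, $2j-z_j$ and $1-\tau$. It replaces $A(h)$ and $B(h)$ by $-B(1-h)$ and $-A(1-h)$, and exchanges *lo* and *up*.

### 3.3 From reports to cells

**Lemma 4.** For every $m$ there is an FSM that reads a report and outputs $m$-cells $e_1,e_2,\dots$ with the following property. If the report is $6m$-slow and true of $d$, then $d$ fits these cells.

*Proof.* The machine keeps integer weights $w_0,w_1\in[-1,m]$ with $w_0+w_1=m-1$, initially arbitrary. Indices of weights are read modulo $2$. Write $[w]=\min(\max(w,0),m-1)$, so that $[w_0]+[w_1]=m-1$.

On *push*, the machine first transfers one unit from $w_\tau$ to the other weight, unless $w_\tau=-1$. At every step it then outputs the sum of $[w_h]$ over the fences $h=z+1,\dots,z+\pi_j$ passed by the move. By slowness, $w_\tau=-1$ at every renewal.

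The mirror symmetry exchanges the weights and turns $e_j$ into $m-1-e_j$. So it suffices to prove the left inequality of (1), for either initial target. We use induction on $j-i$, the case $j=i+1$ being trivial. Put $E_l=e_{i+1}+\dots+e_l$. If $m$ divides $E_l$ for some $i<l<j$, we add the inequalities for $(i,l]$ and $(l,j]$. So assume that
$$j>i+1,\qquad m\nmid E_l\quad\text{for } i<l<j. \tag{3}$$

*A potential.* From the end of step $i$ on, let $E$ be the current sum, and define a nondecreasing function $V$ by
$$V(z)=E,\qquad V(z+1)=E+\min(w_{z+1}+1,\,m),\qquad V(h+2)=V(h)+m .$$
It has three properties.

(a) *A move, together with its weight transfer, increases no value of $V$.* Let $z$ and $E$ be the values before the move. For a move $0$, a push must have target $z+1$, so $w_{z+1}$ cannot grow. For a move $2$, the value $V(z)$ drops by $1$ and $w_{z+1}$ grows by at most $1$. For a move $1$, let $w$ and $w'\le w+1$ be the old and new values of $w_{z+1}$. The new $V(z+1)$ is $E+[w']\le E+\min(w+1,m)$. The new $V(z+2)$ is $E+[w']+\min(m-w',m)\le E+m$.

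(b) *At a renewal, $V(h-1)=V(h)$ for all $h\equiv\tau$.* This follows from $w_\tau=-1$. In particular, a hop does not change $V$, and all values of $V$ are congruent to $E$ modulo $m$.

(c) *Suppose that lo is raised at step $l$, and that its counter last restarted at a step $r>i$. Then every value of $V$ has dropped by more than $m$ since the end of step $r$.* Indeed, the weights are constant on $(r,l]$, and $F\ge6m$ fences are passed. So $E$ grows by at most $(m-1)(F+1)/2$, while $z$ grows by $F$. The value $V(h)$ is always within $m/2$ of $E+m(h-z)/2$. Its change is therefore at most $-F/2+3m/2<-m$.

*Following the event $i$.* We maintain an index $\kappa$ with $A(\kappa)\ge t_i$, starting from $\kappa=z_i+1$.

- At a renewal with $\kappa\equiv\tau$, increase $\kappa$ by $1$.
- At a *lo* as in (c), increase $\kappa$ by $2$. This suffices because, by (2), $A$ drops by at most $1$.
- At a *lo* with $r\le i$, do nothing. Here $\kappa$ is still $z_i+1$, and $a_i$ is retained.

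Let $Y=V(\kappa-1)$, which is initially $0$. By (a) and (b), moves and renewals do not increase $Y$. After a *lo* as in (c), $Y$ is smaller than it was at the end of step $r$. Thus $Y\le0$ always, and once $Y$ is negative it stays negative.

Now stop just after the move of step $j$. Let $c=\lfloor E_j/m\rfloor$ and $h=z-2c$, so that $V(h)\ge0$. If $h\ge\kappa$, the check in operation 1 gives
$$t_j>A(z)=A(h)+c\ge t_i+c,$$
as required.

*The remaining case.* If $h<\kappa$, then $Y\ge V(h)\ge 0$, so $Y$ has been zero throughout. No *lo* as in (c) has occurred. By (b) and (3), there was no renewal strictly between $i$ and $j$. Hence $\kappa=z_i+1$ and $V(z_i)=0$ throughout. By (3) again, $z_l\not\equiv z_i$ for $i<l<j$. So $\pi_{i+1}=1$, and the moves strictly between $i+1$ and $j$ are $0$ or $2$.

Let $q$ be the number of moves $2$ in $(i,j]$. If $\pi_j\ne1$, then $z=z_i+1+2q$ and $E_j\le(q+1)(m-1)$. This gives $c\le q$ and $h\ge\kappa$, a contradiction.

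So $\pi_j=1$, and $E_j=V(z)=m(q+1)$. That is, $e_{i+1}+e_j=m+q$. The number $[w_{z_i}]$ equals $m-1-e_{i+1}$ after step $i+1$, and equals $e_j$ at step $j$. It has therefore grown by $q+1$, which takes at least $q+1$ pushes with $\tau\equiv z_i+1$.

Before step $j$, such a push leans left and so is one of the $q$ moves $2$. Hence step $j$ is also such a push, and it leans right. It follows that $q=0$ and $t_j-t_i>1=c$. ∎

### 3.4 From cells to reports

For the converse, we must keep both gaps open although each event can halve them. Enough pushes allow a renewal, so the difficulty lies in long stretches without pushes.

**Lemma 5.** For every $N\ge1$ there are $M=2^{O(N^3)}$ and an FSM with $M^{O(1)}$ states that reads $M$-cells $f_1,f_2,\dots$ and outputs an $N$-slow report that is true of every $d$ fitting these cells.

*Proof.* Put $D=3^{(2N+1)(4N+1)}$ and $M=24N(3D)^{2N+2}$.

*An integer monitor.* Let $L_j=f_1+\dots+f_j$ and $U_j=L_j+j$. The machine updates functions $\hat A,\hat B$ by the rules for $A,B$, with $a_j,b_j$ replaced by
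$$\hat a_j(h)=L_j+M\Big\lfloor\frac{h-z_j-1}2\Big\rfloor,\qquad \hat b_j(h)=\hat a_j(h)+j+M .$$
Each $A(h)$ is a maximum of terms $t_i+c$, and $\hat A(h)$ is the maximum of the terms $L_i+cM$ over the same pairs $(i,c)$. The same holds for $B$ and $\hat B$, with minima and $U_i$. By (1), the check in operation 1 therefore follows from
$$\hat A(z)\le L_j,\qquad U_j\le\hat B(z+1). \tag{4}$$
Define *certainly leans* like *leans*, with the conditions $\sum f_l\ge M$ and $\sum(M-1-f_l)\ge M$. By (1), a step that certainly leans in some direction does lean in that direction.

At the end of step $j$, put $\alpha(h)=\hat A(h)-L_j$ and $\beta(h)=\hat B(h)-U_j$. The *width* $\beta(h)-\alpha(h)$ depends only on the parity of $h$, and is initially $M$. For $h\in\{z+1,z+2\}$ we have $\alpha(h)\ge0$ and $\beta(h)\le M$.

*Choice of the move.* On cell $f$, the machine passes those fences $h\in\{z+1,z+2\}$ for which $\alpha(h)+\beta(h)<2f+1$. This defines a move because $\alpha+\beta$ is nondecreasing. The move and operation 4 transform the pair $(\alpha,\beta)$ of the next fence of each parity as follows:
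$$
(\alpha,\beta)\mapsto
\begin{cases}
\big(\max(\alpha-f,0),\ \beta-f-1\big)&\text{if it is not passed,}\\
\big(\alpha+M-f,\ \min(\beta+M-f-1,M)\big)&\text{if it is passed.}
\end{cases} \tag{5}
$$
A width $s\ge1$ becomes $\min(s-1,\beta-f-1)$ or $\min(s-1,f-\alpha)$, respectively. By the choice of the move, this is at least $(s-1)/2$.

In particular, $f+1\le\beta$ for a fence that is not passed, and $\alpha\le f$ for one that is passed. Before the move we also have $\alpha(z)\le\beta(z+2)-M\le0$ and $\beta(z+3)\ge\alpha(z+1)+M\ge M$. So (4) holds as long as the widths are positive.

*Choice of the flags.* The machine raises *push* exactly when the step certainly leans towards the target. It raises *renew*, *lo* and *up* as soon as their counters reach $N$, omitting the last two on a push.

At a renewal, let $(\alpha,\beta)$ be the new pair of the other parity. The renewed pair is $(0,\beta)$ or $(\alpha,M)$, depending on the hop. The machine chooses the wider one, whose width is at least $M/2$. Finally, it raises *swap* exactly when the target has width at least $M/4$ after operation 5. This includes every renewal.

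The report is $N$-slow. We show that all widths stay at least $6N$, which makes it true. Assume this before the current step. The three claims below concern the steps up to and including the current one. Call an interval of steps *quiet* if it contains no push and no swap.

**Claim 1.** *One step divides a width by at most $3$.*

Indeed, $(s-1)/2\ge s/3$, operation 5 can only increase widths, and a renewed width is at least $M/2$.

**Claim 2.** *A quiet interval whose moves are all $0$, or all $2$, divides a width by at most $3^{2N}$.*

By symmetry, let the moves be $0$. By Claim 1, we may assume that there are more than $2N$ of them. The flag *up* is raised every $N$ steps. So at the last step $v$ we have $\hat B=\min_{r\le i\le v}\hat b_i$, for some $r$ in the interval with $v-r<2N$.

Fix $h\in\{z+1,z+2\}$. For $r\le l\le v$ put $\beta^*_l=M-(U_l-U_r)$. Then $\beta^*\ge\beta$, with equality at $v$. Since the fence is never passed, $2f+1\le\alpha+\beta^*$ at each of these steps. The calculation after (5) shows that each of them divides $\beta^*-\alpha$ by at most $3$. At step $r$ this quantity equals $M-\alpha$. That is at least the width at the start of the interval, because $\alpha$ has not increased. This proves Claim 2.

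**Claim 3.** *Every quiet interval divides a width by at most $D$.*

Shifting the indices of fences if necessary, let the target be even. Consider the indices $i$ of the interval, together with the index just before it. Call $i$ *low* if $z_i$ is even and *high* if $z_i$ is odd. Call a step with move $1$ a *crossing*.

Since there is no push, a move from low to low is $0$, and a move from high to high is $2$. By Claims 1 and 2, any part of the interval with $k$ crossings divides a width by at most
$$3^{(2N+1)(k+1)}. \tag{6}$$
So we may assume that the crossings are $c_1<\dots<c_K$ with $K>4N$.

Put $\lambda_i=L_i-M\lfloor z_i/2\rfloor$ and $\mu_i=\lambda_i+i$. Neither decreases in a step from a low index, and neither increases in a step from a high index. Moreover,
$$\lambda\text{ strictly decreases along the high indices},\qquad \mu\text{ strictly increases along the low indices}. \tag{7}$$
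Indeed, between consecutive high indices the moves form the word $2$ or a word in $10^*1$, and $\lambda$ changes by $\sum f_l-M$. This is negative, in the second case because there is no push. The argument for $\mu$ is symmetric.

From the definitions, $\hat a_i(2)=\lambda_i$ and $\hat b_i(2)=\mu_i+M$. The pair $(\hat a_i(1),\hat b_i(1))$ is $(\lambda_i,\mu_i+M)$ for low $i$, and $(\lambda_i-M,\mu_i)$ for high $i$. At step $j$, the target and the other parity have widths
$$s_j=\hat B(2)-\hat A(2)-j,\qquad s'_j=\hat B(1)-\hat A(1)-j .$$

For a crossing $c$, let $p$ be the high index and $q$ the low index among $c-1$ and $c$, and put $\sigma_c=\lambda_p-\mu_q+c$. Both indices contribute to $\hat A$ and $\hat B$ at step $c$, so
$$s_c\le M-\sigma_c. \tag{8}$$

Let $j=c_k$ with $k>2N$. Every crossing and every step to a high index counts for *lo*. Hence, at step $j$, the function $\hat A$ is the maximum of the $\hat a_i$ over a window $[r,j]$, where $c_{k-2N}<r<j$ and $(r,j]$ has fewer than $2N$ high indices. Likewise, $\hat B$ has a window $[r',j]$, where $c_{k-2N}<r'<j$ and $(r',j]$ has fewer than $2N$ low indices. We prove that
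$$s_j\ge M-\sigma_c-4N\quad\text{for every crossing }c\le c_{k-2N}, \tag{9}$$
$$s'_j\ge\sigma_j-4N. \tag{10}$$

For (9), let $p,q$ belong to $c$, and let $H$ be the number of high indices in $(c,j]$. By (7), each high $i\in[r,j]$ has $\lambda_i\le\lambda_p-H+2N$. The same bound holds for low $i\in[r,j]$: compare with the next high index, or with $j-1$ if $i=j$. Symmetrically, $\mu_i\ge\mu_q+(j-c-H)-2N$ on $[r',j]$. Substituting both bounds in $s_j$ gives (9).

For (10), let $p,q$ belong to $j$. Take $i\in[r,j]$. If $i$ is low, then $(i,j]$ has at least $j-i-2N$ low indices, and (7) gives $\lambda_i=\mu_i-i\le\mu_q-j+2N$. If $i$ is high, then $s_j\ge0$ gives $\lambda_i-M\le\mu_q-j$. Thus $\hat A(1)\le\mu_q-j+2N$. Symmetrically, $\hat B(1)\ge\lambda_p+j-2N$, and (10) follows.

For the target, (8) and (9) now give
$$s_{c_K}\ge s_{c_1}-4N\ge s_{c_1}/3 .$$
So the whole interval divides its width by at most $3^{4N+2}\le D$.

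For the other parity, note that $s_{c_K}<M/4$, since there is no swap. Let $c=c_{K-2N}$. By (9) we have $\sigma_c>3M/4-4N$. By (10), $s'_c>3M/4-8N\ge M/3$. Only $2N$ crossings follow $c$, so by (6) the final width is at least $M/D$. As no width exceeds $M$, this proves Claim 3.

*End of the proof.* Each parity has width at least $M/4$ initially, and at every swap at which it is the target. Since the last such moment there have been at most one swap and at most $2N$ pushes. By Claims 1 and 3, its width is at least
$$(M/4)(3D)^{-(2N+2)}=6N .$$
This completes the induction.

The machine stores $z\bmod2$, $\tau$, the counters, and the current leaning pattern with its sum capped at $M$. For the next two fences, it also stores $\hat A$, $\hat B$ and the running maximum and minimum needed in operation 5, all relative to $L_j$ or $U_j$. These are a constant number of integers in $[0,M]$. ∎

### 3.5 A finite game

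Consider words made of ticks and of letters $(\gamma,u,v)$, where $\gamma\in\Gamma\cup\{\bot\}$ and $(u,v)$ is an input/output pair of $X$. The word
$$\mathit{tick}^{\,n_1}(\gamma_1,u_1,v_1)\ \mathit{tick}^{\,n_2}(\gamma_2,u_2,v_2)\cdots$$
*describes* a run of $\mathcal F$ if the following hold.

- The visible labels of the run are the pairs $(u_k,v_k)$.
- The $k$-th visible delay has integer part $n_k$, and is an integer exactly when $\gamma_k=\bot$.
- The letters $\gamma_k\neq\bot$ form a report that is true of the nonzero fractional parts.

An infinite word is *safe* if neither it nor any of its prefixes describes a fault.

**Lemma 6.** One can build a deterministic Büchi automaton $\mathcal D$ for the safe words. For a fixed number of clocks and unary constants, this takes exponential time.

*Proof.* The monitor needs a constant number of registers. They hold the current $t_j$, two values each of $A$, $B$ and the running maximum and minimum, and the starting time of the current leaning pattern shifted by an integer. The last register is replaced by a mark once the leaning sum exceeds $1$.

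By (2), every register stays within a constant distance of $t_j$. Its fractional part is that of the time of an earlier visible transition, or of time $0$. So it can be represented by a bounded integer and a clock running modulo $1$. The monitor only compares and copies registers and adds integers to them. Its steps are therefore determined by these integers and the clock region. One more clock generates the ticks.

Take the region automaton [2] of $\mathcal F$ extended in this way, and eliminate its silent moves. For a fixed number of clocks it has polynomial size. Add an accepting sink, which can be entered once a finite fault has been described. Add also an accepting copy of the busy states, which has only the visible transitions of delay zero.

The result is a nondeterministic co-Büchi automaton for the unsafe words. The breakpoint construction [17] turns such an automaton with $k$ states into a deterministic one with at most $3^k$ states. Complementing it gives $\mathcal D$. ∎

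A position of the game consists of a state of $\mathcal D$ and three *permissions*, one for each counter, initially off. A round proceeds as follows.

1. Environment plays a tick or a pair $(\gamma,u)$. The letter $\gamma$ may carry *lo*, *up* or *renew* only if the corresponding permission is on.
2. Controller answers a pair with an output $v$, and $\mathcal D$ reads the resulting letter or the tick.
3. The permissions of the counters restarted by $\gamma$ are switched off. Controller may then switch on any permissions.

Controller wins if $\mathcal D$ accepts and the following *fairness* condition holds: each counter that counts infinitely often is restarted infinitely often or has its permission on infinitely often. The values of the counters are not part of the position.

This is a Streett game with four pairs. Streett games with a fixed number of pairs are solvable in polynomial time, and a winning strategy needs only constant memory [19].

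**Theorem 1.** It is decidable whether a fault automaton with one hidden clock is avoided by some complete deterministic TFSM with rational constants. For a fixed number of clocks, unary constants and input size $n$, this takes time $2^{n^{O(1)}}$. Under the same conditions, if such a TFSM exists, one can construct one whose granularity and number of states are at most $2^{2^{n^{O(1)}}}$.

*Proof.* We show that such a TFSM exists if and only if Controller wins.

Let $X$ have granularity $m$ and avoid $\mathcal F$. Controller switches a permission on when its counter reaches $6m$. This is fair, and it makes the report $6m$-slow. Controller turns the report into cells by Lemma 4 and runs $X$ as follows. After $k$ ticks and a pair $(\gamma,u)$, it gives $X$ the input $u$. The delay is $k$ if $\gamma=\bot$, and otherwise $k$ plus the midpoint of the current cell. Controller answers with the output of $X$.

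Suppose that the play, or a prefix of it, describes a fault. By Lemma 4, the fractional parts of that fault fit the cells. By Lemma 3, there is a fault with the same labels whose visible delays lie in the same $m$-regions as those given to $X$. By (F1), it is labelled by a trace of $X$, a contradiction. So Controller wins.

Conversely, fix a finite-memory winning strategy, and let $K$ be the number of pairs of a position and a memory state. In a play following this strategy, a counter of value at least $K+1$ has its permission on. Otherwise the permission has been off since the last restart, and two of the counted rounds end in the same pair. Environment could then repeat the rounds between them forever and violate fairness.

Hence every $N$-slow report is legal against the strategy, where $N=K+2$. Take $M$ from Lemma 5. Connect in series the machine of Lemma 2, the machine of Lemma 5 and the strategy. Ticks go directly to the strategy, and so do inputs with integer delay, marked by $\bot$. By (F2), this gives a complete deterministic TFSM $X$ of granularity $M$ with $KM^{O(1)}$ states.

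On every timed input, the report produced inside $X$ is legal and true. If a trace of $X$ labelled a fault, the corresponding play, extended by ticks if it is finite, would be unsafe. Since the strategy wins, $X$ avoids $\mathcal F$.

The bounds follow from $K=2^{n^{O(1)}}$ and $M=2^{O(K^3)}$. ∎

Together with Lemma 1, this gives the main result.

**Theorem 2.** Solvability of an equation $C\diamond X\le S$ of size $n$ is decidable in time $2^{n^{O(1)}}$. If the equation is solvable, one can construct a solution whose granularity and number of states are at most $2^{2^{n^{O(1)}}}$.

## 4 Limits of Solving TFSM Equations

We now show that Theorem 2 is tight in its complexity, in its granularity and in the number of known machines.

**Proposition 1.** Solvability of $C\diamond X\le S$ is EXPTIME-complete. It is hard already for untimed, complete and deterministic $C$ and $S$.

*Proof.* In a safety game with imperfect information, a player sees an observation of the current state and chooses an action. An opponent then chooses a successor. Deciding whether the player can avoid the unsafe states is EXPTIME-hard, and finite memory suffices to win [3, 20].

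Let $C$ store the state of the game. Its external input is the number of the successor to be chosen. It sends the current observation to $X$, receives an action, moves, and outputs whether the new state is safe. Let $S$ always output "safe". A finite-memory winning strategy is a solution. A solution, run with unit delays, is a winning strategy. The upper bound is Theorem 2. ∎

The other two results use a *stopwatch*. This is a TFSM with four states, arranged in a cycle of timeouts of length $1$. On any input it returns to its initial state and outputs a *reading*: the $1$-region, modulo $4$, of the time since its previous input. All its inputs and outputs are external, so $X$ does not see when it is used.

We describe specifications as protocols. Once the environment departs from the protocol, the specification allows everything.

**Proposition 2.** For every $n\ge9$ there is a solvable equation $C\diamond X\le S$ of size polynomial in $n$ whose solutions all have granularity greater than $2^{2^n-4}$.

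*Proof.* Let $C$ be a stopwatch with inputs $1,\dots,n$. The unknown has one external input and the external outputs $0$, $1$ and *quit*.

At time $0$ the environment gives $C$ a number $p$. It then gives inputs to $X$, with delays $d_j\in(0,1)$. Immediately after any of them it may read the stopwatch. The specification forbids two things:

- *quit* as the $j$-th output of $X$, unless $p$ divides $j$;
- a reading outside $(R-1,R+1)$ modulo $4$, where $R$ is the sum of the outputs of $X$ since the previous stopwatch input.

After a permitted *quit*, everything is allowed. This specification is observable and has $O(n^2)$ states.

Let $\Lambda=\operatorname{lcm}(1,\dots,n)$, so that $\Lambda\ge2^n$ [18]. A solution does not see $p$, so it cannot quit before step $\Lambda$. Its outputs $\rho_l$ must satisfy
$$\Big|\sum_{i<l\le j}(d_l-\rho_l)\Big|<1\qquad(0\le i<j<\Lambda). \tag{11}$$
Indeed, a violation with least $j$ has absolute value below $2$, so the stopwatch can detect it. Conversely, a machine that satisfies (11) and quits at step $\Lambda$ is a solution.

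Given $M$-cells $f_l$, put
$$\alpha=\max_{i\le j}\sum_{i<l\le j}(M\rho_l-f_l),\qquad \beta=M-\max_{i\le j}\sum_{i<l\le j}(f_l+1-M\rho_l).$$
This pair starts at $(0,M)$ and evolves by (5), with "passed" meaning $\rho_j=1$. If $\alpha\le M$ and $\beta\ge0$ at all steps, then (11) holds for every $d$ that fits the cells. Otherwise it fails for some $d$ lying in the cells.

For $M=2^\Lambda$, use Lemma 2 and output $1$ exactly when $\alpha+\beta<2f+1$. Each step at most halves $\beta-\alpha+1$. So the width stays positive for $\Lambda-1$ steps, and the equation is solvable.

Now let a solution have granularity $M$. By (F1), the environment can play against it by choosing cells. While $\alpha<\beta$, it chooses $f=\lfloor(\alpha+\beta)/2\rfloor$, which at least halves the width for either output. Every step also lowers the width by at least $1$. So within $\log_2M+2$ steps we have $\beta<\alpha$.

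If (11) cannot yet fail, then $0\le\beta<\alpha\le M$. The cell $f=\beta$ now forces $\beta<0$ or $\alpha>M$. Hence $\Lambda-1<\log_2M+3$. ∎

With two hidden clocks, the environment can compare the lengths of two intervals that are far apart. We use this to check computations of counter machines. Encoding counters by powers of two is standard [13], and relating computations to a sufficient precision follows the idea of [10].

**Theorem 3.** Solvability of $C_1\diamond C_2\diamond X\le S$, with $S$ observable, is undecidable. This holds even when $C_1$ and $C_2$ are fixed stopwatches and there are no internal symbols.

*Proof.* Take a two-counter machine started with zero counters. Each control state is halting, or has one increment, or has a zero test and a decrement of the same counter. Add a third counter that every transition increments.

*The protocol.* The environment gives $X$ a sequence of *blocks*, numbered from $0$, with all delays in $(0,1)$. Each block begins with a letter. Except in block $0$, this letter names a transition, and these transitions must form a path from the initial control state.

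For each counter, the block then contains three data letters with delays $x,y,z$, in the order
$$x,\quad y,\quad \text{pad},\quad z,\quad \text{pad},$$
where a pad is any number of padding letters. The block ends with a closing letter. Except in block $0$, this letter may declare the block *final*. A counter value $c$ is meant to be encoded by $x=y=z=2^{-c-1}$.

A block has the following *constraints* for each counter. Primes refer to the previous block.

1. $x=z$, $y=z$ and $x+y\le1$.
2. $x+y=1$, in block $0$ and when the counter is tested for zero.
3. Except in block $0$: $x+y=z'$ if the counter is incremented, $z=x'+y'$ if it is decremented, and $z=z'$ otherwise.
4. In a final block, and for the third counter only: $z=z'$.

The environment may trigger a stopwatch immediately after any letter, and in this way *certify* a constraint. For an equality between the lengths of two intervals, it triggers $C_1$ at their two beginnings and $C_2$ at their two ends, with no other triggers in between. Both second readings must be $0$. For $x+y=1$ or $x+y\le1$, it measures the interval with $C_1$. All these intervals are shorter than $2$, so a certified constraint is true.

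The unknown answers each closing letter with *ok* or with the name of a constraint of the block. Its other outputs are ignored. The specification forbids naming a certified constraint, and forbids *ok* on a final block. After an uncertified constraint has been named, everything is allowed. These rules need only finite memory and the guards $[0,0]$, $(0,1)$ and $[1,\infty)$. So they define an observable TFSM $S$.

*Suppose that the counter machine halts after $T$ steps.* Let $X$ store the $m$-regions of the data delays of the last two blocks. It names a constraint whenever one fails for all delays in these regions, and answers *ok* otherwise. It never names a certified constraint.

As long as it answers *ok*, all constraints hold up to an error $\varepsilon=3/m$. For $m$ large enough in terms of $T$, induction on $k$ shows two things: the blocks follow the true computation, and the data of block $k$ have error at most $3\varepsilon(2^{k+1}-1)$.

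Indeed, constraints 1 and 3 turn an error $\delta$ into an error of at most $2\delta+3\varepsilon$. A false zero test would give $x+y\le\frac12+2\delta+4\varepsilon$, contrary to constraint 2. A decrement of zero would give $x+y\ge2-4\delta-4\varepsilon$, contrary to constraint 1.

Thus $k\le T$, and the intended values violate constraint 4 by at least $2^{-T-1}$. For large $m$, the machine $X$ therefore never answers *ok* on a final block. It is a solution.

*Suppose that the counter machine does not halt,* and let $X$ be a solution of granularity $m$. Choose $k$ with $2^{-k}<1/m$. Give $X$ the blocks $0,\dots,k$ of the true computation with the intended data, and declare the last one final. Let each pad have $4m+1$ letters, and let all delays other than data lie in $(0,1/m)$.

At some point $X$ must name a constraint. All constraints are true except constraint 4, and that one can be made true by changing $z$ within $(0,1/m)$.

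If the named constraint compares two intervals, there is a pad between them. As its delays vary in $(0,1/m)$, the length of this pad takes every value modulo $4$. So we can make the distance between the beginnings of the two intervals a multiple of $4$. The same then holds for their ends.

By (F1), none of these changes affects the outputs of $X$. The environment can now certify the named constraint, so $X$ is not a solution.

The equation is therefore solvable if and only if the counter machine halts. ∎

## 5 Conclusions

We have settled the solvability of equations over TFSMs with guards and timeouts, for instantaneous parallel composition, observable specifications and an unknown with arbitrary rational constants. With one known machine and unary constants, the problem is EXPTIME-complete, although the solutions may need a doubly exponential granularity. The decision procedure avoids this cost because reports describe all granularities over a single alphabet. With two known machines, the problem is undecidable.

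Some questions remain open. For constants written in binary, Theorem 2 gives doubly exponential time, and we have no matching lower bound. Proposition 2 and Theorem 3 use nondeterministic specifications, and we do not know whether they hold for deterministic ones. Machines with output delays are not covered by our results.
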